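\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}

\title{Latent Policy Improvement from a Single Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that improves its policy inside a learned latent model needs to know whether the improvement carries over to the real system. The main theorem of Cui, Chow, and Ghavamzadeh on {\em control-aware representation learning} (CARL) bounds the possible loss by reconstruction, reward, prediction, and consistency errors, together with a policy mismatch term. In this paper, we give a proof of a few lines, in which the old and new policies are both compared with one function: the old latent value, read through the encoder. The only outside result it needs is Pinsker's inequality. The inequality printed in the 2020 preprint is false for every discount factor, so what we prove is a corrected form. Our bound needs neither the reconstruction nor the prediction error. Three small examples show that the corrections are necessary and that each of our coefficients is optimal.
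\end{abstract}

\section{Introduction}
\label{sec:intro}

Many reinforcement learning (RL) algorithms for control from images encode each observation as a low-dimensional state, fit dynamics to these states, and optimize a policy in the fitted model. To choose a training loss for such a model, one has to know which of its errors can harm the policy once it is deployed.

Results of this type go back to the simulation lemma~\citep{kearns}, whose tight form is due to~\citet{lobel}. DeepMDP~\citep{gelada} bounds the gap between the real and latent values of a policy by reward and latent transition errors, without a decoder, and \citet{bharadhwaj} state a version for stochastic encoders and KL losses. PCC~\citep{levine} derives prediction and consistency losses for locally-linear control. Deep SPI~\citep{delgrange} obtains safe improvement from losses measured under the behavior policy, provided that the update stays near that policy. CARL~\citep{cui} considers an unrestricted step of policy iteration (PI) in the latent space, with a stochastic encoder. Its Theorem~1, which bounds the real value lost in this step, is our subject.

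Two features make the proof of that theorem long. {\bf First}, it moves value functions through both the decoder and the encoder, which takes four auxiliary results (Lemmas~3, 4, and~7 and Theorem~5 in~\citealp{cui}). {\bf Second}, it links the old and new real values through three intermediate value functions, using a trust-region bound~\citep{schulman}, two evaluation bounds, and the policy improvement theorem in the latent space. Substituting a DeepMDP-style evaluation bound, which is the shortest route we know from earlier work on latent models, removes the first feature but keeps the second.

In this paper, we remove both. We show that the encoded value of the old latent policy nearly satisfies a Bellman inequality for each of the two real policies, in opposite directions, and then sum these inequalities. The decoder, the value of the new latent policy, the policy improvement theorem, and the trust-region bound never appear. The ingredients are known. Comparing two policies by telescoping a single function is the method of \citet[Lemma~1 and Theorem~2]{xie}, with antecedents in \citet{williams} and \citet{kakade}. Splitting a one-step error into reward and latent transition parts follows \citet{gelada}. Our contribution is to combine these into a direct proof for CARL and to determine exactly which coefficients are valid.

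We do not prove the inequality as printed in the June 2020 preprint, because it is false (Section~\ref{sec:examples}). The errors must be averaged along trajectories, the leading factor must be $1/(1-\gamma)$, and the policy mismatch needs a square root. As we recall it, the conference version~\citep{cui21} already makes changes of these three kinds. We did not have that text available, and we claim no priority for them. All statement numbers refer to the preprint. Proposition~\ref{prop:optimal} shows that our result implies every valid trajectory-averaged bound that is a non-negative linear combination of these errors.

\section{Problem Formulation}
\label{sec:formulation}

The real system is a Markov decision process $\langle\X,\mathcal A,r,P,\gamma\rangle$ with $\gamma\in(0,1)$. A {\em model} consists of a latent process $\langle\Z,\mathcal A,\bar r,F,\gamma\rangle$, an encoder $E(\cdot|x)$, and a decoder $D(\cdot|z)$. Spaces are standard Borel, functions are measurable, and $P,F,E,D$ and all policies are Markov kernels. Each of $r$ and $\bar r$ takes values in an interval of length $R>0$. Thus, each value function takes values in an interval of length\footnote{\citet{cui} bound both real and latent values in magnitude by $R_{\max}/(1-\gamma)$ and write $R_{\max}$ where we write $R$. One may take $R=R_{\max}$ for rewards of one sign, and $R=2R_{\max}$ in general. Shifting the rewards in Section~\ref{sec:examples} by $-1/2$ shows that this factor of $2$ is needed for signed rewards.}
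\[
B=R/(1-\gamma).
\]

Kernels act on functions by integration, e.g., $(EV)(x)=\int V(z)\,dE(z|x)$, and inequalities between functions are pointwise. A latent policy $\sigma$ is executed in $\X$ as $(\sigma\circ E)(\cdot|x)=\int\sigma(\cdot|z)\,dE(z|x)$. For a policy $\nu$ in $\X$ and a policy $\sigma$ in $\Z$, let $r_\nu,P_\nu$ and $\bar r_\sigma,F_\sigma$ be the rewards and dynamics averaged over the action, and set
\[
T_\nu W=r_\nu+\gamma P_\nu W,\qquad
T_\sigma V=\bar r_\sigma+\gamma F_\sigma V,\qquad
S_\nu=\sum_{t\ge0}\gamma^tP_\nu^t .
\]
The operator $S_\nu$ takes the expected discounted sum along a real trajectory of $\nu$. It preserves inequalities, and $S_\nu1=1/(1-\gamma)$. The value functions $U_\nu=S_\nu r_\nu$ and $V_\sigma=\sum_{t\geq 0}\gamma^tF_\sigma^t\bar r_\sigma$ are fixed points of $T_\nu$ and $T_\sigma$.

{\bf One step of latent PI:} Given a policy $\mu$ and a model, the algorithm of \citet{cui} distills $\mu$ into a latent policy $\pi$ with $\pi\circ E=\mu$, exactly or approximately. It takes $\pi_+$ greedy with respect to $V_\pi$, deploys $\mu_+=\pi_+\circ E$, and then learns a new model. We only use
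\begin{equation}
\label{eq:step}
T_{\pi_+}V_\pi\ \ge\ V_\pi,\qquad\qquad \mu_+=\pi_+\circ E .
\end{equation}
The inequality holds for a greedy $\pi_+$ because $T_{\pi_+}V_\pi\ge T_\pi V_\pi=V_\pi$.

{\bf Error terms:} Let $p_\sigma(\cdot|x)$ be the law of the latent state obtained by taking a real step from $x$ under $\sigma\circ E$ and then encoding. Let $q_\sigma(\cdot|x)$ be the law obtained by encoding $x$ and then taking a step of $F_\sigma$. The errors used in CARL are
\begin{align*}
\mathrm I(x)&=\sqrt{-\tfrac12\textstyle\int\log D(x|z)\,dE(z|x)}, &
\mathrm{II}_\sigma(x)&=\big|r_{\sigma\circ E}(x)-(E\bar r_\sigma)(x)\big|,\\
\mathrm{III}_\sigma(x)&=\sqrt{\KL\big(P_{\sigma\circ E}(\cdot|x)\,\big\|\,\textstyle\int D(\cdot|z')\,dq_\sigma(z'|x)\big)}, &
\mathrm{IV}_\sigma(x)&=\sqrt{\KL\big(p_\sigma(\cdot|x)\,\|\,q_\sigma(\cdot|x)\big)},
\end{align*}
called reconstruction, reward, prediction, and consistency, along with the policy mismatch
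\[
K_{\sigma,\nu}(x)=\KL\big((\sigma\circ E)(\cdot|x)\,\|\,\nu(\cdot|x)\big).
\]
Infinite values are allowed, and statements that involve $\mathrm I$ presume that it is defined. With
\[
\Delta_\sigma=B\cdot\mathrm I+2\,\mathrm{II}_\sigma+\frac{\gamma B}{\sqrt2}\,(\mathrm{III}_\sigma+\mathrm{IV}_\sigma),
\]
the printed claim is that for all $x\in\X$,
\begin{equation}
\label{eq:printed}
U_{\mu_+}(x)\ \ge\ U_\mu(x)-\frac{\gamma}{1-\gamma}\big(\Delta_\pi(x)+\Delta_{\pi_+}(x)\big)-B\,K_{\pi,\mu}(x).
\end{equation}
Theorem~1 of \citet{cui} measures the errors on the newly learned model, whereas its restatement and proof (their Theorem~8) use the model in which $\pi_+$ was computed. We follow the latter convention, and treat the former in Section~\ref{subsec:new-model}.

\section{A Bellman Perspective for the CARL Guarantee}
\label{sec:main}

In this section, we state our guarantee for one step of latent PI. Its complete proof is in Appendix~\ref{app:main}.

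\begin{theorem}
\label{thm:main}
Let $\pi$, $\pi_+$, and $\mu_+$ satisfy~\eqref{eq:step}, and let $\mu$ be any policy in $\X$. Then, at every observation,
\begin{equation}
\label{eq:main}
U_{\mu_+}\ \ge\ U_\mu-S_{\mu_+}\delta_{\pi_+}-S_\mu\big(\delta_\pi+\rho_{\pi,\mu}\big),
\end{equation}
where
\[
\delta_\sigma=\mathrm{II}_\sigma+\frac{\gamma B}{\sqrt2}\,\mathrm{IV}_\sigma,
\qquad\qquad
\rho_{\sigma,\nu}=B\sqrt{K_{\sigma,\nu}/2}.
\]
\end{theorem}

Both terms are errors in a single Bellman backup of $W=EV_\pi$. {\bf 1)} The term $\delta_\sigma$ bounds the difference between a real backup under $\sigma\circ E$ and the encoded latent backup under $\sigma$. {\bf 2)} The term $\rho_{\sigma,\nu}$ bounds the effect of drawing the action from $\nu$ instead of $\sigma\circ E$, so $\rho_{\pi,\mu}=0$ under exact distillation. When all these errors vanish, \eqref{eq:step} gives
\[
T_\mu W\le W\le T_{\mu_+}W,\qquad\text{and hence}\qquad U_\mu\le W\le U_{\mu_+}.
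\]
The proof is this implication with the errors carried along.

\section{Different Forms of the Guarantee}
\label{sec:forms}

We now put Theorem~\ref{thm:main} in the forms that correspond most closely to~\eqref{eq:printed}. Both corollaries are proved in Appendix~\ref{app:forms}.

\subsection{Errors of the Current Model}

\begin{corollary}
\label{cor:carl}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\label{eq:averaged}
U_{\mu_+}\ \ge\ U_\mu-S_{\pi\circ E}\,\delta_\pi-S_{\pi_+\circ E}\,\delta_{\pi_+}-S_{\pi\circ E}\,\rho_{\pi,\mu}.
\end{equation}
For every decoder, \eqref{eq:main} and~\eqref{eq:averaged} remain true with $\Delta$ in place of $\delta$. In particular, for all $x\in\X$,
\begin{equation}
\label{eq:uniform}
U_{\mu_+}(x)\ \ge\ U_\mu(x)-\frac1{1-\gamma}\Big(\sup_{\X}\Delta_\pi+\sup_{\X}\Delta_{\pi_+}+B\sup_{\X}\sqrt{K_{\pi,\mu}/2}\Big).
\end{equation}
\end{corollary}

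This recovers the conclusion on which the CARL loss is based: if its error terms vanish everywhere, a step of latent PI cannot lower the real value at any observation.

\subsection{Errors of the Newly Learned Model}
\label{subsec:new-model}

After the model is replaced, neither relation in~\eqref{eq:step} need hold for it. The same proof applies, with one additional term for each relation.

\begin{corollary}
\label{cor:new}
For any model, any latent policies $\pi,\pi_+$, and any policies $\mu,\mu_+$ in $\X$,
\[
U_{\mu_+}\ \ge\ U_\mu-S_{\mu_+}\Big(\delta_{\pi_+}+\rho_{\pi_+,\mu_+}+E\big(V_\pi-T_{\pi_+}V_\pi\big)\Big)-S_\mu\big(\delta_\pi+\rho_{\pi,\mu}\big).
\]
\end{corollary}

\section{Counterexamples and Tightness Results}
\label{sec:examples}

In this section, we compare the bounds on three finite problems. Each has actions $\{a,b\}$, rewards in $[0,1]$ (so $R=1$), an arbitrary $\gamma\in(0,1)$, and a parameter $\eta\in(0,1)$. We call $U_\mu-U_{\mu_+}$ the {\em loss}, and the amount that a bound subtracts from $U_\mu$ its {\em penalty}. Let $\ell=\sqrt{-\log(1-\eta^2)}$. Then
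\[
\KL\Big(\big(\tfrac12,\tfrac12\big)\,\Big\|\,\big(\tfrac{1+\eta}2,\tfrac{1-\eta}2\big)\Big)=\frac{\ell^2}2,
\qquad\qquad \ell/\eta\to1\ \text{ as }\ \eta\to0 .
\]

\paragraph{Example 1: The Leading Factor.}
There is a single observation, and $E$ is uniform on $\Z=\{0,1\}$. Put $s=\gamma\eta/(1-\gamma+2\eta)$ and
\[
r(a)=\tfrac{1+s}2,\qquad r(b)=\tfrac{1-s}2,\qquad
\bar r(z,a)=(1-s)z+s,\qquad \bar r(z,b)=(1-s)z .
\]
With probability $1-\eta$, the dynamics $F$ leave $z$ unchanged. Otherwise they reset it to $0$ under $a$ and to $1$ under $b$. Let $\mu$ and $\pi$ always play $a$.

The gap $g=V_\pi(1)-V_\pi(0)$ satisfies $g=1-s+\gamma(1-\eta)g$. At both latent states, the advantage of $b$ over $a$ is therefore
\[
-s+\gamma\eta g=\frac{\gamma\eta-s(1-\gamma+2\gamma\eta)}{1-\gamma+\gamma\eta}>0 .
\]
Thus, the unique greedy policy always plays $b$, and the loss is $s/(1-\gamma)$. For both policies, $\mathrm I=\mathrm{II}=\mathrm{III}=0$ and $\mathrm{IV}=\ell/\sqrt2$. Also, $K_{\pi,\mu}=0$. The penalty in~\eqref{eq:main} is $\gamma\ell/(1-\gamma)^2$, and its ratio to the loss tends to $1$ as $\eta\to0$. The penalty in~\eqref{eq:printed} is $\gamma$ times as large, so \eqref{eq:printed} fails for every $\gamma$ once $\eta$ is small (Table~\ref{tab:values}). Since there is only one observation, taking averages or suprema of the errors does not repair it.

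\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\gamma$ & $\eta$ & Penalty in~\eqref{eq:printed} & Loss & Penalty in~\eqref{eq:main}\\
\midrule
$0.5$ & $10^{-1}$ & $0.1003$ & $0.1429$ & $0.2005$\\
$0.9$ & $10^{-3}$ & $0.0810$ & $0.0882$ & $0.0900$\\
$0.99$ & $10^{-5}$ & $0.0980$ & $0.0988$ & $0.0990$\\
\bottomrule
\end{tabular}
\caption{The formulas of Example~1, rounded to four decimals.}
\label{tab:values}
\end{table}

The same example refutes the version with the newly learned model. Suppose that, after this step, the learner keeps $E,D,\bar r$ and returns latent dynamics that never move. Every error in~\eqref{eq:printed} is zero for the new model, while the loss is still positive. Hence, no choice of coefficients makes that version true.

\paragraph{Example 2: Errors at Later Observations.}
Let $\X=\Z=\{0,1\}$, let $E$ and $D$ be the identity, and let every real or latent transition lead to $1$. All rewards at $0$ are zero, and
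\[
r(1,a)=1,\qquad r(1,b)=0,\qquad \bar r(1,a)=\tfrac{1-\eta}2,\qquad \bar r(1,b)=\tfrac{1+\eta}2 .
\]
Let $\mu$ and $\pi$ always play $a$, and let $\pi_+$ be the greedy policy that always plays $b$. The only non-zero errors are $\mathrm{II}_\pi(1)=\mathrm{II}_{\pi_+}(1)=(1+\eta)/2$. At $x=0$ all errors vanish, yet the loss is $\gamma/(1-\gamma)$. So the errors at the initial observation cannot control the loss. The penalty in~\eqref{eq:main} at $x=0$ is $(1+\eta)\gamma/(1-\gamma)$.

\paragraph{Example 3: Inexact Distillation.}
Let $\X=\Z=\{o,0,1\}$, with $E$ and $D$ the identity. In both processes, $j\in\{0,1\}$ is absorbing and pays $j$ per step. At $o$ in the real process, $a$ pays $1$ and leads to $1$, while $b$ pays $0$ and leads to $0$. At $o$ in the latent process, both actions pay $1/2$ and lead to a uniform element of $\{0,1\}$.

Every latent policy is greedy, and we take $\pi=\pi_+$ uniform. Then $\mathrm I,\dots,\mathrm{IV}$ vanish everywhere. Let $\mu$ play $a$ with probability $(1+\eta)/2$ at $o$ and be uniform elsewhere. The loss at $o$ is $B\eta/2$, whereas $K_{\pi,\mu}$ equals $\ell^2/2$ at $o$ and zero elsewhere. So no fixed multiple of $K_{\pi,\mu}$ bounds the loss as $\eta\to0$. The penalty in~\eqref{eq:main} at $o$ is $B\ell/2$.

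\paragraph{General Result.}
Together with Corollary~\ref{cor:carl}, these examples identify all valid coefficients (proof in Appendix~\ref{app:optimal}).

\begin{proposition}
\label{prop:optimal}
Fix $\gamma$, $R$, and constants $c_1,\dots,c_5\ge0$. Let $e_\sigma=c_1\mathrm I+c_2\mathrm{II}_\sigma+c_3\mathrm{III}_\sigma+c_4\mathrm{IV}_\sigma$, with $0\cdot\infty=0$. The inequality
\[
U_{\mu_+}\ \ge\ U_\mu-S_{\pi\circ E}\,e_\pi-S_{\pi_+\circ E}\,e_{\pi_+}-c_5\,S_{\pi\circ E}\sqrt{K_{\pi,\mu}}
\]
holds for all systems, models, policies $\mu$ and $\pi$, and greedy $\pi_+$ with $\mu_+=\pi_+\circ E$, if and only if
\[
c_2\ge1,\qquad c_4\ge\gamma B/\sqrt2,\qquad c_5\ge B/\sqrt2 .
\]
In particular, every valid inequality of this form follows from~\eqref{eq:averaged}.
\end{proposition}

\section{Conclusions}

We proved the corrected CARL guarantee by placing one function, up to one-step errors summed along trajectories, between the real values of two consecutive policies. The resulting bound has optimal coefficients and does not involve the decoder. Reconstruction and prediction losses may still help in training, but the guarantee does not depend on them. Questions left open here include {\bf 1)} the best non-linear bound for stochastic encoders, in the spirit of \citet{lobel}, and {\bf 2)} how well the errors under the new policy can be estimated before it is deployed.

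\section*{Broader Impact}

This work is theoretical. Its practical message is that a model's accuracy at the current observation does not certify a policy update. The model must also be accurate where the old and new policies will take the system.

\begin{thebibliography}{99}

\bibitem[Bharadhwaj et~al.(2022)]{bharadhwaj}
H.~Bharadhwaj, M.~Babaeizadeh, D.~Erhan, and S.~Levine. Information prioritization through empowerment in visual model-based RL. In {\em ICLR}, 2022. arXiv:2204.08585.

\bibitem[Cui et~al.(2020)]{cui}
B.~Cui, Y.~Chow, and M.~Ghavamzadeh. Control-aware representations for model-based reinforcement learning. Preprint, arXiv:2006.13408, June 2020.

\bibitem[Cui et~al.(2021)]{cui21}
B.~Cui, Y.~Chow, and M.~Ghavamzadeh. Control-aware representations for model-based reinforcement learning. In {\em ICLR}, 2021.

\bibitem[Delgrange et~al.(2026)]{delgrange}
F.~Delgrange, R.~Avalos, and W.~R\"opke. Deep SPI: Safe policy improvement via world models. In {\em ICLR}, 2026. arXiv:2510.12312.

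\bibitem[Gelada et~al.(2019)]{gelada}
C.~Gelada, S.~Kumar, J.~Buckman, O.~Nachum, and M.~G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. In {\em ICML}, 2019. arXiv:1906.02736.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In {\em ICML}, 2002.

\bibitem[Kearns and Singh(2002)]{kearns}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. {\em Machine Learning}, 49:209--232, 2002.

\bibitem[Levine et~al.(2020)]{levine}
N.~Levine, Y.~Chow, R.~Shu, A.~Li, M.~Ghavamzadeh, and H.~Bui. Prediction, consistency, curvature: Representation learning for locally-linear control. In {\em ICLR}, 2020. arXiv:1909.01506.

\bibitem[Lobel and Parr(2024)]{lobel}
S.~Lobel and R.~Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

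\bibitem[Schulman et~al.(2015)]{schulman}
J.~Schulman, S.~Levine, P.~Abbeel, M.~Jordan, and P.~Moritz. Trust region policy optimization. In {\em ICML}, 2015.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Williams and Baird(1993)]{williams}
R.~J. Williams and L.~C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

\bibitem[Xie and Jiang(2020)]{xie}
T.~Xie and N.~Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. In {\em UAI}, 2020. arXiv:2003.03924.

\end{thebibliography}

\appendix

\section{Policy Improvement from a Single Value Function}
\label{app:main}

Pinsker's inequality \citep[Lemma~2.5]{tsybakov} states that $|p(A)-q(A)|\le\sqrt{\KL(p\|q)/2}$ for all probability measures $p,q$ and events $A$. If $f$ takes values in an interval $[m,m+B]$, integrating this over the events $\{f>t\}$ for $m\le t\le m+B$ gives
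\begin{equation}
\label{eq:pinsker}
\Big|\int f\,d(p-q)\Big|\le B\sqrt{\KL(p\|q)/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=EV_\pi$ and $Q(x,a)=r(x,a)+\gamma\int W(x')\,dP(x'|x,a)$. The functions $V_\pi$ and $W$ take values in an interval of length $B$, and $Q$ in one of length $R+\gamma B=B$. For any policies $\sigma$ in $\Z$ and $\nu$ in $\X$, the definitions give, at each $x$,
\begin{align}
T_{\sigma\circ E}W-ET_\sigma V_\pi&=\big(r_{\sigma\circ E}-E\bar r_\sigma\big)+\gamma\int V_\pi\,d(p_\sigma-q_\sigma),\label{eq:model}\\
T_\nu W-T_{\sigma\circ E}W&=\int Q(x,\cdot)\,d(\nu-\sigma\circ E).\label{eq:action}
\end{align}
By~\eqref{eq:pinsker}, these are at most $\delta_\sigma$ and $\rho_{\sigma,\nu}$ in absolute value, respectively. Since $ET_\pi V_\pi=W\le ET_{\pi_+}V_\pi$ and $\mu_+=\pi_+\circ E$ by~\eqref{eq:step}, we obtain
\[
T_{\mu_+}W-W\ge-\delta_{\pi_+},\qquad\qquad T_\mu W-W\le\delta_\pi+\rho_{\pi,\mu}.
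\]
As $W$ is bounded, for every policy $\nu$ we have the telescoping sum
\begin{equation}
\label{eq:telescope}
S_\nu(T_\nu W-W)=S_\nu r_\nu+\sum_{t\ge0}\big(\gamma^{t+1}P_\nu^{t+1}W-\gamma^tP_\nu^tW\big)=U_\nu-W .
\end{equation}
Hence $U_{\mu_+}-W\ge-S_{\mu_+}\delta_{\pi_+}$ and $U_\mu-W\le S_\mu(\delta_\pi+\rho_{\pi,\mu})$. Subtracting gives~\eqref{eq:main}.
\end{proof}

The left side of~\eqref{eq:pinsker} is symmetric in $p$ and $q$, so the theorem also holds with the arguments of either KL divergence exchanged.

\section{Other Forms of the Guarantee}
\label{app:forms}

\begin{proof}[Proof of Corollary~\ref{cor:carl}]
Theorem~\ref{thm:main}, with $\pi\circ E$ in place of $\mu$, gives
\[
U_{\mu_+}\ge U_{\pi\circ E}-S_{\pi\circ E}\,\delta_\pi-S_{\pi_+\circ E}\,\delta_{\pi_+}.
\]
The bound on~\eqref{eq:action} and the identity~\eqref{eq:telescope} hold for any $W$ with values in an interval of length $B$. Taking $W=U_\mu=T_\mu U_\mu$ in them yields
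\[
U_{\pi\circ E}-U_\mu=S_{\pi\circ E}\big(T_{\pi\circ E}U_\mu-T_\mu U_\mu\big)\ge-S_{\pi\circ E}\,\rho_{\pi,\mu}.
\]
The two displays imply~\eqref{eq:averaged}. The remaining claims follow from $\delta_\sigma\le\Delta_\sigma$ and $S_\nu f\le(\sup f)/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:new}]
Let $W=EV_\pi$. The bounds on~\eqref{eq:model} and~\eqref{eq:action} do not use~\eqref{eq:step}. Adding them for $(\sigma,\nu)=(\pi_+,\mu_+)$ and for $(\sigma,\nu)=(\pi,\mu)$ gives
\[
T_{\mu_+}W-W\ge-\delta_{\pi_+}-\rho_{\pi_+,\mu_+}-E(V_\pi-T_{\pi_+}V_\pi),
\qquad T_\mu W-W\le\delta_\pi+\rho_{\pi,\mu}.
\]
Apply~\eqref{eq:telescope} to each inequality and subtract.
\end{proof}

\section{Optimal Coefficients}
\label{app:optimal}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Sufficiency follows from~\eqref{eq:averaged}, since all the errors are non-negative. For necessity, multiply the rewards in Section~\ref{sec:examples} by $R$. This multiplies the losses and $\mathrm{II}$ by $R$, and leaves the other errors and the greedy policies unchanged. The assumed inequality, in Example~2 at $0$, in Example~1, and in Example~3 at $o$, then reads
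\[
c_2\,\frac{(1+\eta)\gamma R}{1-\gamma}\ge\frac{\gamma R}{1-\gamma},\qquad
c_4\,\frac{\sqrt2\,\ell}{1-\gamma}\ge\frac{\gamma\eta R}{(1-\gamma)(1-\gamma+2\eta)},\qquad
c_5\,\frac{\ell}{\sqrt2}\ge\frac{B\eta}2 .
\]
Dividing the last two by $\eta$ and letting $\eta\to0$ in all three gives $c_2\ge1$, $c_4\ge\gamma B/\sqrt2$, and $c_5\ge B/\sqrt2$.
\end{proof}

\end{document}
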